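\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Minimum-Perimeter Recovery From Box Pixels Is Weakly NP-Hard, Even for an Almost Straight Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bilevel image can be reconstructed from gray-scale pixels by selecting the shape of least perimeter that reproduces them. Fatemi, Amini, Baboulaz and Vetterli proposed this rule together with a convex relaxation, and argued that the relaxation becomes exact when the sampling is dense enough. We prove that the problem stays hard for arbitrarily flat edges. For the box kernel, it is NP-hard to compute the least perimeter, or to decide whether the optimal shape is connected, even when the $m\times m$ pixels come from a single smooth edge within $2^{-m}$ of a grid line in any fixed $C^r$ norm. The pixel values have polynomially many bits, so the hardness is of the weak kind. The result extends to positive staircase kernels on a square block of pixels. We also construct one fixed $C^\infty$ edge for which the extra components of the optimal shape cannot be located in time polynomial in $m$, unless $\mathrm{EXP}=\mathrm{NEXP}$. Finally, for the box kernel and with perimeter measured in the plane, the reducibility condition that was proposed as a density requirement fails whenever the image contains a $3\times3$ block of ones.
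\end{abstract}

\section{Introduction}

A camera that looks at a black and white scene records shades of gray along the edges. These values locate the edges far more accurately than the pixel size suggests, but they do not determine them. A reconstruction rule must therefore choose among the shapes that would have produced the same pixels. A natural choice, which needs no model for the boundary, is the shape of least perimeter.

This rule was introduced by Fatemi, Amini, Baboulaz and Vetterli \cite{FABV}. They describe the resulting problem as intractable, without a hardness proof, and replace it by total variation minimization over non-negative images. They state that this relaxation is exact under a condition called reducibility, which they interpret as a minimum sampling density. On this view, the difficulty comes from details that are too fine for the grid.

In this paper, we ask whether any efficient method can be exact on all densely sampled smooth shapes. For the box kernel, the answer is negative unless $\mathrm P=\mathrm{NP}$. One edge running along a grid line, with arbitrarily small curvature, is enough to encode \textsc{Subset Sum}.

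\subsection{Related Works}

Exactness results for total variation have since been obtained in other settings. De Castro, Duval and Petit \cite{DDP} prove stability of the number of shapes for smooth kernels under a non-degenerate source condition. Holler and Wirth \cite{HW} prove exact reconstruction of certain images with axis-parallel edges by anisotropic total variation. For the box kernel, Cohen, Mula and Somacal \cite{CMS} recover smooth interfaces to high order by local fitting. Their work shows that \emph{approximating the true edge} is easy at high density. Our subject is the exact solution of the variational problem in \cite{FABV}.

The closest hardness results that we know concern discrete models. Alpers and Gritzmann \cite{AG} prove NP-hardness of binary super-resolution from noisy gray values together with row and column sums. Tillmann and Kobbelt \cite{TK} prove it for approximating a contour with a prescribed set of edge types. Here the shape is an arbitrary planar set and the pixels are the only constraints. We know of no earlier hardness proof for this problem, even without a smoothness assumption.

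Our reduction passes through a convex quadratic cost with fixed charges. Such problems are studied as quadratic programs with indicator variables. They are solvable in polynomial time on paths and trees (see \cite{BFGK}), while reductions from \textsc{Subset Sum} give weak NP-hardness for other very sparse versions \cite{BC}. Those reductions choose their coefficients freely. In our case the quadratic form is dictated by arc length, and the task is to find a hard instance inside it. We do so using the exponential splines of Schoenberg \cite{Sch}. The passage to one fixed shape uses the standard device of tally languages \cite{Book}.

\subsection{Contributions}

Theorem \ref{th:main} shows that minimum-perimeter recovery from box or staircase pixels, given in binary, is NP-hard for edges that are arbitrarily close to a grid line in $C^r$. Thus, unless $\mathrm P=\mathrm{NP}$, no bound on curvature, or on finitely many higher derivatives, guarantees exactness of a relaxation that can be solved in time polynomial in the input length and the number of requested digits.

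The hard edges depend on the resolution. One might still hope that every fixed shape becomes easy as the grid is refined. Theorem \ref{th:fixed} excludes this for the box kernel, assuming $\mathrm{EXP}\ne\mathrm{NEXP}$. Proposition \ref{pr:red} explains why these results do not conflict with \cite{FABV}: for the box kernel, reducibility fails at all high densities.

\subsection{Organization of the paper}

Section \ref{sec:def} fixes the notation, and Section \ref{sec:curves} recalls the structure of planar sets of finite perimeter. Section \ref{sec:hard} contains the results, and Section \ref{sec:concl} discusses their limits. The lemmas are proved in the appendices.

\section{Problem Definition}\label{sec:def}

Divide $\Omega=[0,1]^2$ into $m\times m$ equal cells. With the box kernel, a set $E\subset\Omega$ produces the pixel value $|E\cap Q|/|Q|$ in the cell $Q$. We call $E$ \emph{consistent} with an image $\mathbf D$ if it produces all the pixels of $\mathbf D$. The recovery problem is
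\begin{equation}\label{P0}\tag{$P_0$}
\min\{\Per(E):\ E\subset\Omega\text{ is consistent with }\mathbf D\}.
\end{equation}
Sets are identified up to null sets, and the perimeter is measured in $\R^2$. The minimum is attained, by compactness in $BV$.

One may instead omit the part of the boundary on $\partial\Omega$, or admit only sets with finitely many components, as in \cite{FABV}. Neither choice affects Theorem \ref{th:main}. In its instances, $\partial\Omega$ contributes a known constant, and the competitors that we construct have finitely many components.

A \emph{staircase kernel} of radius $R$ replaces each box pixel by a weighted average of the box pixels in the $(2R+1)\times(2R+1)$ block around it. The weights are fixed positive rationals with sum one, and cells outside $\Omega$ count as zero. The box kernel is the case $R=0$.

Our scenes consist of a single edge:
\[
S_g=\{(x,y)\in\Omega:\ y>\tfrac12+g(x)\}.
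\]

\textsc{Subset Sum} asks whether some subfamily of given positive integers adds up to a given positive integer $T$. It is NP-complete for binary inputs \cite{GJ}.

\section{Components and Boundary Curves}\label{sec:curves}

A lower bound for \eqref{P0} must cover competitors that are not bounded by a graph. We call a set of finite perimeter \emph{connected} if it cannot be split into two sets of positive measure whose perimeters add up to its own. Open sets of finite perimeter that are connected in the usual sense have this property \cite{ACMM}. A \emph{Jordan domain} is the interior of a rectifiable Jordan curve.

\begin{theo}[Ambrosio, Caselles, Masnou and Morel \cite{ACMM}]\label{th:acmm}
Let $E\subset\R^2$ be bounded and of finite perimeter.
\begin{enumerate}[(i)]
\item $E$ has a unique partition into at most countably many connected sets of positive measure whose perimeters add up to $\Per(E)$. Every connected subset of $E$ lies in one of these \emph{components}.
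\item Each component is a Jordan domain with at most countably many disjoint Jordan domains removed, and its perimeter is the total length of the curves involved. A connected set of infinite measure that misses the component lies outside its outer curve.
\end{enumerate}
\end{theo}

In particular, taking the convex hull of a bounded connected set does not increase its perimeter. We also use the isoperimetric inequality $\Per(E)\ge2\sqrt{\pi|E|}$.

\section{Hardness of Consistent Shape Recovery}\label{sec:hard}

\subsection{Theoretical Results}

\begin{theo}\label{th:main}
Fix the box kernel or a staircase kernel, an integer $r\ge2$, and $\delta>0$. From an instance of \textsc{Subset Sum} with $k$ items, one can compute in polynomial time an even integer $m=O(k)$, a rational $m\times m$ image $\mathbf D$, and rationals $L_1<L_2$, such that the following hold.
\begin{enumerate}[(i)]
\item $\mathbf D$ is the image of $S_g$ for some $g\in C_c^\infty(0,1)$ with $\|g\|_{C^r}\le\delta2^{-m}$.
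\item If the instance is solvable, the value of \eqref{P0} is at most $L_1$, and no consistent set of perimeter at most $L_1$ is connected.
\item Otherwise, the value is at least $L_2$, and every minimizer is a Jordan domain.
\end{enumerate}
Hence it is NP-hard, on these images, to compare the value of \eqref{P0} with a given rational, and to decide whether its minimizers are connected.
\end{theo}

The mechanism is as follows. A cell just below the edge with a tiny positive value can be served in two ways. Either the edge bends down to reach it, or a small disc is placed in it. We make the two costs almost equal. Since the other pixel values must be preserved, bending sends a decaying ripple along the edge. There is one position in a cell from which the ripple travels only to the right and vanishes at the same position in every other cell. Bends at these positions do not interact, except that their ripples should cancel where the edge is clamped. This cancellation is a subset-sum equation.

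\smallskip\noindent\emph{Weights.}
Let the items be $w_1,\dots,w_{N-1}$. By appending the item $T+1$, we may assume that their sum exceeds $T$. Put $w_N=-T$ and $w_0=-\sum_{j=1}^Nw_j$, and write $w(J)=\sum_{j\in J}w_j$. The weights are nonzero integers with total zero. Call $J$ a \emph{solution} if $\emptyset\ne J\subset\{1,\dots,N\}$ and $w(J)=0$. A solution exists exactly when the instance is solvable.

Let $\theta=\sqrt3-2$. The polynomial
\begin{equation}\label{eq:e}
e(x)=1-2\sqrt3\,x+3(\sqrt3-1)x^2
\end{equation}
is positive at $1/3$ and negative at $2/5$. Let $z$ be its zero between these points. Set $n=4N+6$. For $0\le j\le N$, let $i_j=4j+2$ if $w_j>0$ and $i_j=4j+3$ if $w_j<0$, and put
\[
z_j=i_j+z,\qquad \rho_j=\theta^{\,n-i_j},\qquad t_j=w_j/\rho_j\ge1 .
\]
We call the intervals $[i_j,i_j+1]$ \emph{marked}. Their mutual distances are at least $2$, and $2\le i_j\le n-3$.

\smallskip\noindent\emph{Scales.}
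Let $M=4^n\sum_j|w_j|$, so that $n,t_j\le M$. We write $u\lesssim v$ if $u\le M^cv$ for an absolute constant $c$, and $u=\Ot(v)$ if $|u|\lesssim v$. Let
\[
A\ge M^{a}\ \text{ be an integer},\qquad \eps=A^{-6}.
\]
None of the exponents $c$ depends on $a$ or $A$. We choose the absolute constant $a$ last. Each of the finitely many bounds $\Ot(A^{-s})$ with $s>0$ that occur below can then be made smaller than any fixed power of $1/M$.

Write $\langle\psi_1,\psi_2\rangle=\int\psi_1'\psi_2'$ and $\|\psi\|^2=\langle\psi,\psi\rangle$, and let
\[
\mathcal Z=\Big\{\psi\in H_0^1(0,n):\ \int_i^{i+1}\psi=0,\ \ 0\le i<n\Big\}.
\]

\begin{lem}\label{lem:spline}
There are absolute algebraic constants $\omega,\kappa\in(0,1)$ such that the following hold for every $U\subset\{0,\dots,N\}$.
\begin{enumerate}[(i)]
\item If $\psi\in\mathcal Z$ and $\psi(z_j)\le-\tau_j\le0$ for $j\in U$, then
\[
\|\psi\|^2\ge\sum_{j\in U}\tau_j^2/\omega+\kappa\Big(\sum_{j\in U}\rho_j\tau_j\Big)^2 .
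\]
\item If $w(U)=0$, there is $\psi\in\mathcal Z$ with $|\psi'|\lesssim1$ and $\|\psi\|^2=\sum_{j\in U}t_j^2/\omega$, such that $\psi(z_j)=-t_j$ for $j\in U$ and $\psi(z_j)=0$ for $j\notin U$.
\end{enumerate}
\end{lem}

\noindent\emph{Prices.}
Put $b=\kappa/(N+1)$ and $\Lambda=\sum_jt_j^2/\omega$. The prices of the discs are
\[
c_0=t_0^2/\omega+\kappa,\qquad c_j=t_j^2/\omega-b\quad(j\ge1),
\]
so $\frac12\le c_j\lesssim1$. The ideal cost of using discs at the indices in $J$, and bending at the others, is
\begin{align*}
V(J)&=\sum_{j\notin J}t_j^2/\omega+\kappa w(J)^2+\sum_{j\in J}c_j-\Lambda\\
&=\kappa w(J)^2+\kappa\mathbf 1_{0\in J}-b\,|J\setminus\{0\}| .
\end{align*}
Since $w(J)$ is an integer and $\kappa-Nb=b$,
\begin{equation}\label{eq:V}
V(J)\ \begin{cases}=0&\text{if }J=\emptyset,\\ \le-b&\text{if $J$ is a solution},\\ \ge b&\text{otherwise.}\end{cases}
\end{equation}

\noindent\emph{The base curve.}
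Given $u_{-1},\dots,u_n$, the formula
\begin{align*}
\sigma(i+x)={}&\tfrac{u_{i-1}+u_i}2(1-x)^2+2u_i\,x(1-x)\\
&+\tfrac{u_i+u_{i+1}}2x^2,\qquad 0\le x\le1,
\end{align*}
defines a $C^1$ quadratic spline on $[0,n]$. We take
\begin{gather*}
u_{i_j-1}=t_j+Az(1+z),\qquad u_{i_j}=t_j-Az(1-z),\\
u_{i_j+1}=t_j+A(1-z)(2-z),
\end{gather*}
together with $u_{-1}=u_n=-A$ and $u_i=A$ for all other $i$. Then $\sigma(0)=\sigma(n)=0$, the functions $\sigma,\sigma',\sigma''$ are $\Ot(A)$, and
\begin{equation}\label{eq:sigma}
\begin{aligned}
\sigma(x)&=t_j+A(x-z_j)^2&&\text{on }[i_j,i_j+1],\\
\sigma(x)&\ge\tfrac A9\min(x,n-x,1)&&\text{elsewhere.}
\end{aligned}
\end{equation}
The second line holds because all Bernstein coefficients on unmarked intervals, except $\sigma(0)$ and $\sigma(n)$, are at least $Az^2$. As $\sigma''$ is constant on each unit interval, $\langle\sigma,\psi\rangle=0$ for $\psi\in\mathcal Z$.

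Let $\beta$ be the bump $\exp\big(-1/((x-\frac12)(\frac34-x))\big)$ on $(\frac12,\frac34)$, normalized to have integral one, and let $\beta_i=\beta(\cdot-i)$. By \eqref{eq:sigma}, $\sigma\ge A/100$ on the support of $\beta_i$ for $0\le i<n$.

\smallskip\noindent\emph{The image.}
We now use the pixel width as the unit of length. Let $\Omega$ be any square with integer corners that is symmetric about $y=0$ and contains $[-2,n+2]\times[-2,2]$. Choose rationals $p_i$ and $q_j$ with
\[
\Big|p_i-\eps\int_i^{i+1}\sigma\Big|\le\eps^2,\qquad
\Big|q_j-\frac{\eps^4c_j^2}{16\pi}\Big|\le\eps^5 .
\]
They are positive, with $p_i\lesssim A^{-5}$ and $\eps^4\lesssim q_j\lesssim\eps^4$. Moreover,
\begin{equation}\label{eq:disc}
2\sqrt{\pi q_j}=\tfrac12\eps^2c_j+\Ot(\eps^3).
\end{equation}
For $0\le i<n$, give the cell $[i,i+1]\times[0,1]$ the box value $1-p_i$. Give the cell $Q_j=[i_j,i_j+1]\times[-1,0]$ the value $q_j$. All other cells have value $1$ above the axis and $0$ below it. This is the image of the region above the graph of
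\begin{equation}\label{eq:witness}
\sum_ip_i\beta_i(x)-\sum_jq_j\beta_{i_j}(x+\tfrac38),
\end{equation}
because these bumps have disjoint supports and heights below one.

\smallskip\noindent\emph{Consistent sets.}
Let $E$ be consistent and of finite perimeter. Outside the band $B=[0,n]\times[-1,1]$, it agrees with the upper half $H$ of $\Omega$. The connected set $H\setminus B$ lies in one component of $E$. Let $E_0$ be the interior of the outer curve of that component. By Theorem \ref{th:acmm}, $E_0$ misses the connected set formed by the zero cells and $\R^2\setminus\Omega$.

Consequently, $\partial E_0$ consists of the fixed polygonal arc $\partial H\setminus B$, whose length we denote by $F$, and an arc $\gamma\subset B$ from $(0,0)$ to $(n,0)$. Below the axis, $\gamma$ lies in the cells $Q_j$. If $\ell$ is the total length of all the other boundary curves of $E$, then
\begin{equation}\label{eq:split}
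\Per(E)=F+\len\gamma+\ell,\qquad |E\triangle E_0|\le\ell^2 .
\end{equation}
Let $J(E)=\{j:|E_0\cap Q_j|=0\}$, and define the normalized perimeter $X(E)$ by
\begin{equation}\label{eq:X}
\Per(E)=F+n+\tfrac12\eps^2\big(\|\sigma\|^2+\Lambda+X(E)\big).
\end{equation}

\begin{lem}\label{lem:upper}
If $w(J)=0$, there is a consistent union $E$ of a Jordan domain and $|J|$ discs with $X(E)\le V(J)+\Ot(A^{-1})$.
\end{lem}

\begin{lem}\label{lem:lower}
If $E$ is consistent and $X(E)\le1$, then $X(E)\ge V(J(E))-\Ot(A^{-1/3})$.
\end{lem}

\begin{lem}\label{lem:conn}
If $E$ is a minimizer and $J(E)=\emptyset$, then $E=E_0$.
\end{lem}

\noindent\textbf{Proof of Theorem \ref{th:main}.}
We start with the box kernel. Take $m=n+4$ and center the band in $\Omega$. After rescaling to the unit square, \eqref{eq:witness} becomes a function $g$ with
\begin{equation}\label{eq:Cr}
\|g\|_{C^r}\lesssim m^r\|\beta\|_{C^r}A^{-5}.
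\end{equation}
Thus (i) holds for some $A$ with polynomially many bits. All the data are explicit expressions in the weights, $A$, $\pi$ and fixed algebraic numbers. They are needed only to polynomially many bits, so they can be computed in polynomial time.

Since $1/b\lesssim1$, we may assume that the errors in Lemmas \ref{lem:upper} and \ref{lem:lower} are below $b/10$. Choose rationals $L_1,L_2$ such that the perimeters $mL_1$ and $mL_2$ correspond in \eqref{eq:X} to values of $X$ in $(-0.8b,-0.6b)$ and $(-0.4b,-0.2b)$, respectively.

If a solution exists, Lemma \ref{lem:upper} gives a consistent set with $X\le-0.9b$. By Lemma \ref{lem:lower}, every consistent $E$ with $X(E)\le-0.6b$ has $V(J(E))<0$, so $J(E)$ is a solution. For $j\in J(E)$, the set $E\cap Q_j$ has positive area and lies outside $E_0$. Hence $E$ is not connected, which proves (ii).

If no solution exists, let $E$ be a minimizer. Lemma \ref{lem:upper} with $J=\emptyset$ gives $X(E)\le0.1b$. Lemma \ref{lem:lower} and \eqref{eq:V} then force $J(E)=\emptyset$ and $X(E)\ge-0.1b$. Lemma \ref{lem:conn} completes the proof of (iii).

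For a staircase kernel of radius $R$, take $m=n+4R+4$ and blur the box image. We claim that the consistent sets do not change. Each cell outside $B$ belongs to a $(2R+1)\times(2R+1)$ block in $\Omega$ whose box values are all $0$ or all $1$. The blurred pixel at the center of that block forces those values. The box images of two sets consistent with the blurred data can therefore differ only in $B$. The convolution of their difference with the kernel is supported in $\Omega$, and so vanishes identically. Since the ring of Laurent polynomials has no zero divisors, the difference is zero.
\hfill$\blacksquare$

\subsection{The Sampling Density Requirement}

We now fix the shape and refine the grid. Throughout this subsection we use the box kernel.

\begin{theo}\label{th:fixed}
There is $g\in C^\infty([0,1])$ with $|g|<\frac12$ such that the following hold.
\begin{enumerate}[(i)]
\item The $m\times m$ image of $S_g$ can be computed to accuracy $2^{-P}$ in time polynomial in $m$ and $P$.
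\item Unless $\mathrm{EXP}=\mathrm{NEXP}$, no algorithm can decide in time polynomial in $m$, given $m$ and an interval of pixel columns, whether some minimizer of \eqref{P0} for this image has a component contained in those columns.
\end{enumerate}
\end{theo}

Part (i) shows that the difficulty does not lie in obtaining the pixels.

\smallskip\noindent\textbf{Proof.}
By padding, there is a NEXP-complete language $\mathcal L$ that is decidable in nondeterministic time $2^{O(s)}$ on words of length $s$. Identify words with positive integers $\nu$ by prefixing a binary $1$. Then $\{1^\nu:\nu\in\mathcal L\}$ is in NP. So, in time polynomial in $\nu$, we can produce an instance of \textsc{Subset Sum} that is solvable exactly when $\nu\in\mathcal L$.

Let $n_\nu$ be the width of its band, and put $m_\nu=2\nu(\nu+1)(n_\nu+4)$. At resolution $m_\nu$, the interval $[\frac1{\nu+1},\frac1\nu]$ consists of $2(n_\nu+4)$ whole columns. Center the band in these columns, and let $g_\nu$ be the rescaled function \eqref{eq:witness}. Cauchy's estimates give $\|\beta\|_{C^\nu}\le2^{O(\nu^2)}$. By \eqref{eq:Cr}, we can therefore arrange $\|g_\nu\|_{C^\nu}\le4^{-\nu}$ with $\log A$ polynomial in $\nu$. The sum $g=\sum_\nu g_\nu$ is $C^\infty$, and its terms have disjoint supports.

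For (i), only the first $O(P+\log m)$ terms matter. The bump $\beta$ is below $2^{-P}$ within a distance of order $1/P$ from the ends of its support. Elsewhere it is given by geometrically convergent power series on polynomially many intervals. Thus $\beta$ and its primitive can be evaluated in polynomial time. Since $\beta$ is unimodal and Lipschitz, bisection finds points where each bump is within the required accuracy of a given grid line. The primitive then gives the pixel areas.

For (ii), let $E$ be a minimizer at resolution $m_\nu$, and let $W$ be the union of the columns of the $\nu$th band. In the columns on both sides of $W$, every consistent set agrees with the upper half $H$. Its perimeter is therefore a sum of two terms, one depending only on its part in $W$ and one only on its part outside $W$. It follows that $E'=(E\cap W)\cup(H\setminus W)$ is a minimizer for the image of $S_{g_\nu}$. It also follows that
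\[
\Per(E)-\Per(E\setminus C)=\Per(E')-\Per(E'\setminus C)
\]
for every $C\subset E\cap W$ of finite perimeter. So $E$ and $E'$ have the same components contained in $W$.

By the proof of Theorem \ref{th:main}, $E'$ has such a component exactly when $\nu\in\mathcal L$. An algorithm as in (ii) would thus decide $\mathcal L$ in time polynomial in $\nu$, which places $\mathcal L$ in EXP.
\hfill$\blacksquare$

\smallskip
It remains to compare our results with reducibility. Let $f_k$ be the kernel and $d_k$ the value of pixel $k$. For convex weights $\lambda$ on the nonzero pixels, put $f^\lambda=\sum\lambda_kf_k/\sum\lambda_kd_k$. A \emph{Cheeger set} minimizes $\Per(S)/\int_Sf^\lambda$ among subsets of the union of the nonzero cells. Unions of Cheeger sets are Cheeger sets, and there is a maximal one, $S^\lambda$ \cite{CC,FABV}. Put $I^\lambda=\chi_{S^\lambda}/\int_{S^\lambda}f^\lambda$. Both alternatives in the definition of reducibility \cite[Definition 4]{FABV} require
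\begin{equation}\label{eq:red}
\int I^\lambda f_k\le d_k\quad\text{whenever $d_k>0$ and $\lambda_k=0$.}
\end{equation}

\begin{prop}\label{pr:red}
With perimeter measured in the plane, a box image that contains a $3\times3$ block of ones is not reducible. In particular, the image of a shape with nonempty interior is not reducible for any sufficiently large $m$.
\end{prop}

If the outermost pixels are zero, it makes no difference whether the perimeter is measured in the plane or in $\Omega$.

\smallskip\noindent\textbf{Proof.}
Use pixel units and center the block $K$ at the origin. Let $\lambda$ be uniform on the ring $O$ of its eight outer cells. Cheeger sets then minimize $\Per(S)/|S\cap O|$. The block has ratio $3/2$, and cutting off a small corner lowers the ratio. Every bounded set containing $O$ has perimeter at least $12$. Hence $|S^\lambda\cap O|<8$, and $I^\lambda=8/|S^\lambda\cap O|>1$ on $S^\lambda$.

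Components of Cheeger sets are Cheeger sets, by additivity. Take one, form its convex hull, and intersect with $K$. Neither step increases the ratio, so we obtain a convex Cheeger set $S\subset K$. From $2\sqrt{\pi|S|}\le\Per(S)<\frac32|S|$ we get $|S|>16\pi/9>9/2$. The images of $S$ under the symmetries of $K$ therefore overlap pairwise. Their union is a connected Cheeger set, and its convex hull is a symmetric convex Cheeger set.

If this hull missed $(\frac12,\frac12)$, it would lie in $\{|x|+|y|\le1\}$, which has area $2$. So it contains the central cell, and so does $S^\lambda$. The central pixel violates \eqref{eq:red}.
\hfill$\blacksquare$

\section{Conclusion}\label{sec:concl}

For box pixels, exact minimum-perimeter recovery is NP-hard on arbitrarily flat edges. Unless $\mathrm{EXP}=\mathrm{NEXP}$, refining the grid need not make even one fixed smooth edge tractable. Unless $\mathrm P=\mathrm{NP}$, an exactness theorem for an efficient relaxation must therefore assume more than smoothness and density. It could, for instance, restrict how the boundary meets the grid.

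The construction uses edges that graze a grid line, and pixel values and perimeter gaps that are exponentially small. It does not rule out fast approximate reconstruction. We have not settled the complexity for a bounded number of gray levels, or for the bilinear and biquadratic kernels that also appear in \cite{FABV}.

\appendices

\section{Proof of Lemma \ref{lem:spline}}

The polynomial \eqref{eq:e} satisfies $\int_0^1e=0$, $e(1)=\theta e(0)$ and $e'(1)=\theta e'(0)$. Extend it from $[0,1]$ to $[0,\infty)$ by $e(x+1)=\theta e(x)$. The result is a decaying $C^1$ spline. It has integral zero on every interval $[i,i+1]$, it vanishes at every $z+i$, and $e'=-2\sqrt3\,e$ at the integers.

Put $\zeta=1-z$ and
\[
G(x)=\tfrac32\zeta^2x^2-(x-z)_+,\qquad 0\le x\le1 .
\]
Then $G(0)=G'(0)=0$ and $\int_0^1G=0$. Also $G(1)=\zeta(\frac32\zeta-1)\ne0$, since $z>1/3$. The choice of $z$ gives
\begin{align*}
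G'(1)+2\sqrt3\,G(1)&=3(1+\sqrt3)\zeta^2-2\sqrt3\,\zeta-1\\
&=-e(z)/\theta=0 .
\end{align*}
Extend $G$ by zero for $x\le0$ and by $\alpha e$ for $x\ge1$, where $\alpha=G(1)/\theta\ne0$. The extension is $C^1$ except at $z$, where its derivative jumps by $-1$. Apart from this jump, $G''$ is constant on each interval $[i,i+1]$. Integration by parts gives $\langle G,\psi\rangle=\psi(z)$ for every $\psi\in H^1(\R)$ with integral zero on all these intervals.

The translates $G_j=G(\cdot-i_j)$ are such functions, and $G(z+i)=0$ for every integer $i\ne0$. Hence they are \emph{orthogonal}, with
\[
\|G_j\|^2=G(z)=\tfrac32\zeta^2z^2=:\omega<1 .
\]
Moreover,
\begin{equation}\label{eq:tail}
G_j(x)=\alpha\rho_j\,e(x-n)\qquad(x\ge n).
\end{equation}

For (ii), take $\psi=-\sum_{j\in U}t_jG_j/\omega$. It vanishes for $x\le0$. By \eqref{eq:tail} and $\sum_{U}\rho_jt_j=w(U)=0$, it also vanishes for $x\ge n$. The remaining properties follow from those of the $G_j$.

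For (i), extend $\psi$ by zero and let $y_j=\psi(z_j)$. The function $\psi-\sum_jy_jG_j/\omega$ is orthogonal to all $G_j$. Keeping only its energy on $[n,\infty)$, and using \eqref{eq:tail} and $\int_0^\infty e'^2=-e(0)e'(0)=2\sqrt3$, we obtain
\[
\|\psi\|^2\ge|y|^2/\omega+\kappa_1(\rho\cdot y)^2,\qquad \kappa_1=2\sqrt3\,\alpha^2/\omega^2 .
\]
Put $\tau_j=0$ for $j\notin U$ and $v=y+\tau$. Then $\tau\cdot v\le0$, so $|y|^2\ge|\tau|^2+|v|^2$. Since $|\rho|^2\le\sum_{l\ge1}\theta^{2l}<1$ and $\omega<1$,
\begin{align*}
\|\psi\|^2-|\tau|^2/\omega&\ge(\rho\cdot v)^2+\kappa_1(\rho\cdot v-\rho\cdot\tau)^2\\
&\ge\frac{\kappa_1}{1+\kappa_1}(\rho\cdot\tau)^2 .
\end{align*}
This is the claim with $\kappa=\kappa_1/(1+\kappa_1)$.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:upper}}

Let $U$ be the complement of $J$, so that $w(U)=0$. Take $\psi$ from Lemma \ref{lem:spline}(ii), with $|\psi'|\le K$ and $1\le K\lesssim1$. By \eqref{eq:sigma}, the function $\varphi_0=\sigma+\psi$ is positive on $(0,n)$, except possibly on the marked intervals with $j\in U$. On these,
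\[
|\varphi_0(z_j+s)-As^2|\le K|s| .
\]

For $j\in U$, let $\eta_j$ be the trapezoidal cutoff that equals $1$ for $|s|\le1/20$ and $0$ for $|s|\ge1/10$. Consider $\varphi_0+\lambda\eta_j$ on the $j$th marked interval. For $\lambda=K^2/A$, it is non-negative. For $\lambda=-3K^2/A$, it is at most $-K^2/A$ on $|s|\le K/A$, so its negative part has integral at least $2K^3/A^2>q_j/\eps$. Some intermediate $\lambda$ makes this integral exactly $q_j/\eps$. Make this correction for every $j\in U$.

Next, add multiples of the $\beta_i$ so that the positive part has integral $p_i/\eps$ on $[i,i+1]$. The coefficients are $\Ot(A^{-1})$. The negative parts are unaffected, because $\sigma\ge A/100$ on the supports of the $\beta_i$.

We obtain $\varphi=\sigma+\psi+\xi$, where $\xi\in H^1_0(0,n)$ and $\|\xi\|\lesssim A^{-1}$. By the choice of $p_i$ and $q_j$, we also have $\int_i^{i+1}\xi=\Ot(\eps)$. Hence $\langle\sigma,\xi\rangle=-\int\sigma''\xi=\Ot(A\eps)$, and
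\[
\|\varphi\|^2=\|\sigma\|^2+\sum_{j\in U}t_j^2/\omega+\Ot(A^{-1}).
\]
Take the region above the graph of $\eps\varphi$, extended by zero, and add a disc of area $q_j$ at the center of $Q_j$ for each $j\in J$. This set is consistent. Over $[0,n]$, the graph has length at most $n+\frac12\eps^2\|\varphi\|^2$. Together with \eqref{eq:disc}, this gives the bound.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:lower}}

By \eqref{eq:split} and \eqref{eq:X}, the non-negative quantities $\len\gamma-n$ and $\ell$ are both $\Ot(A^2\eps^2)$.

\smallskip\noindent\emph{Step 1: small components.}
For $j\in J(E)$, the area $q_j$ in $Q_j$ is supplied by components other than the one containing $H\setminus B$. Each of them has diameter below one, so it meets at most one $Q_j$. The isoperimetric inequality, subadditivity of the square root, and \eqref{eq:disc} give
\begin{equation}\label{eq:ell}
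2\ell/\eps^2\ge\sum_{j\in J(E)}c_j-\Ot(\eps).
\end{equation}

\noindent\emph{Step 2: replacing $\gamma$ by a graph.}
Parametrize $\gamma$ by arc length as $(x,y)$. Let $\gamma^+$ be the path $(x,y_+)$, and put $Y=\int_{\{y<0\}}\dot y^2$. Write $\len\gamma^+=n+\Delta$. Since $1-|\dot x|\ge\dot y^2/2$,
\begin{equation}\label{eq:Y}
\len\gamma\ge n+\Delta+Y/2 .
\end{equation}
In particular, $0\le\Delta\lesssim A^2\eps^2$, and so $\Delta\le\eps$.

Cut $\gamma^+$ where it first reaches $x=\eps,2\eps,\dots,n-\eps$. Each piece advances horizontally by $\eps$, and therefore has length at most $\eps+\Delta$. Its total vertical variation is at most
\[
\sqrt{(\eps+\Delta)^2-\eps^2}\le h:=\sqrt{3\eps\Delta}\lesssim A^{-2}\eps .
\]
Let $f\ge0$ be the piecewise linear function through the cut points and the two endpoints. Then $|f'|\le h/\eps$. Each piece stays within distance $2\eps$ of its starting point, so
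\begin{equation}\label{eq:tube}
|y_+-f(x)|\le3h\qquad\text{for }(x,y)\in\gamma .
\end{equation}
The graph of $f$ is no longer than $\gamma^+$, and $\sqrt{1+f'^2}\le1+\Delta/\eps$. Thus
\[
\Delta\ge\int_0^n\frac{f'^2}{1+\sqrt{1+f'^2}}\ge\frac{\|f\|^2}{2+\Delta/\eps}.
\]
Consequently, $\|f/\eps\|^2\le2\Delta/\eps^2+\Ot(A^{-2})$. It follows that $\|f/\eps\|\lesssim A$ and $f\lesssim A\eps$.

\smallskip\noindent\emph{Step 3: the area constraints.}
Consider a point $(x,y)\in(0,n)\times(0,1)$. If $y>f(x)+3h$, the upward ray from it misses $\gamma$ by \eqref{eq:tube}, so the point lies in $E_0$. If $y<f(x)-3h$, the downward ray misses $\gamma$, so the point lies outside $E_0$. With \eqref{eq:split}, this gives
\[
\Big|\int_i^{i+1}f-p_i\Big|\le3h+\ell^2\lesssim A^{-2}\eps .
\]
We can therefore add multiples of the $\beta_i$ to $f/\eps$, with coefficients $\Ot(A^{-2})$, to obtain a function $\sigma+\psi$ with $\psi\in\mathcal Z$. This changes the energy by $\Ot(A^{-1})$. Since $\langle\sigma,\psi\rangle=0$, we get
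\begin{gather}
\|\sigma\|^2+\|\psi\|^2\le2\Delta/\eps^2+\Ot(A^{-1}),\nonumber\\
y_+/\eps=\sigma(x)+\psi(x)+\Ot(A^{-2})\quad\text{on }\gamma.\label{eq:height}
\end{gather}
Combining the first line with \eqref{eq:split}, \eqref{eq:X} and \eqref{eq:Y} yields
\begin{equation}\label{eq:master}
\Lambda+X(E)\ge\|\psi\|^2+(Y+2\ell)/\eps^2-\Ot(A^{-1}).
\end{equation}
In particular, $\|\psi\|\lesssim1$.

\smallskip\noindent\emph{Step 4: contact points.}
If $j\notin J(E)$, then $\gamma$ has a point in $Q_j$, say with abscissa $z_j+s$. At this point $y_+=0$. By \eqref{eq:sigma}, \eqref{eq:height} and the Cauchy--Schwarz inequality,
\[
\psi(z_j)\le-t_j-As^2+\|\psi\|\sqrt{|s|}+\Ot(A^{-2}).
\]
For every $s$, we have $\|\psi\|\sqrt{|s|}-As^2\le\|\psi\|^{4/3}A^{-1/3}$. So Lemma \ref{lem:spline}(i) applies to the complement $U$ of $J(E)$, with $\tau_j=t_j-\Ot(A^{-1/3})\ge0$. Since $w(U)=-w(J(E))$, it gives
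\begin{equation}\label{eq:psi}
\|\psi\|^2\ge\sum_{j\in U}t_j^2/\omega+\kappa\,w(J(E))^2-\Ot(A^{-1/3}).
\end{equation}
Inserting \eqref{eq:ell} and \eqref{eq:psi} into \eqref{eq:master} proves the lemma.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:conn}}

Lemma \ref{lem:upper} with $J=\emptyset$ gives $X(E)\le\Ot(A^{-1})$. We may thus use the notation and estimates of the previous proof. As $J(E)=\emptyset$, \eqref{eq:master} and \eqref{eq:psi} imply
\[
Y+\ell\lesssim A^{-1/3}\eps^2 .
\]
Suppose that $\ell>0$. The domain $E_0$ reproduces all pixels of value $0$ or $1$, and its error in every other pixel is at most $\ell^2$. We repair these errors at a cost smaller than $\ell$.

First, stretch $E_0\cap Q_j$ vertically from the axis by the factor $1+\delta_j=q_j/|E_0\cap Q_j|$. Here $|\delta_j|\lesssim\ell^2/\eps^4\lesssim A^{-2/3}$. The vertical variation of $\gamma$ is at most $\sqrt{(\len\gamma)^2-n^2}\lesssim A\eps$, so the stretched part stays in $Q_j$. It now has area $q_j$. Since
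\[
\sqrt{\dot x^2+(1+\delta_j)^2\dot y^2}\le1+2|\delta_j|\,\dot y^2,
\]
the length grows by at most $2Y\max_j|\delta_j|\lesssim A^{-2/3}\ell$.

Second, move the arc by $(x,y)\mapsto(x,y+\sum_i\lambda_i\beta_i(x))$, with $|\lambda_i|\le\ell^2$. By \eqref{eq:height}, its height over the supports of the $\beta_i$ lies between $\eps$ and $1/2$. The move therefore changes the area in the $i$th upper cell by exactly $-\lambda_i$, and changes no lower cell. Choose the $\lambda_i$ to cancel the remaining errors. This adds $\Ot(\ell^2)$ to the length.

The resulting set is consistent, and its perimeter is at most
\[
\Per(E)-\ell+\Ot(A^{-2/3}\ell)<\Per(E).
\]
This contradicts minimality. Hence $\ell=0$ and $E=E_0$.
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{FABV} M. Fatemi, A. Amini, L. Baboulaz, and M. Vetterli, ``Shapes from pixels,'' \emph{IEEE Trans. Image Process.}, vol. 25, 2016; arXiv:1508.05789.

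\bibitem{DDP} Y. De Castro, V. Duval, and R. Petit, ``Exact recovery of the support of piecewise constant images via total variation regularization,'' arXiv:2307.03709.

\bibitem{HW} M. Holler and B. Wirth, ``Exact reconstruction and reconstruction from noisy data with anisotropic total variation,'' arXiv:2207.04757.

\bibitem{CMS} A. Cohen, O. Mula, and A. Somacal, ``High order recovery of geometric interfaces from cell-average data,'' arXiv:2402.00946.

\bibitem{AG} A. Alpers and P. Gritzmann, ``On double-resolution imaging and discrete tomography,'' arXiv:1701.04399.

\bibitem{TK} A. M. Tillmann and L. Kobbelt, ``Structured discrete shape approximation: Theoretical complexity and practical algorithm,'' arXiv:1909.09217.

\bibitem{BFGK} A. Bhathena, S. Fattahi, A. G\'omez, and S. K\"u\c{c}\"ukyavuz, ``Solving convex quadratic optimization with indicators over structured graphs,'' arXiv:2603.02103.

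\bibitem{BC} D. Bienstock and T. Chen, ``Solving convex QPs with structured sparsity under indicator conditions,'' arXiv:2411.11722.

\bibitem{Sch} I. J. Schoenberg, \emph{Cardinal Spline Interpolation}. SIAM, 1973.

\bibitem{Book} R. V. Book, ``Tally languages and complexity classes,'' \emph{Information and Control}, vol. 26, pp. 186--193, 1974.

\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{ACMM} L. Ambrosio, V. Caselles, S. Masnou, and J.-M. Morel, ``Connected components of sets of finite perimeter and applications to image processing,'' \emph{J. Eur. Math. Soc.}, vol. 3, pp. 39--92, 2001.

\bibitem{CC} G. Carlier and M. Comte, ``On a weighted total variation minimization problem,'' \emph{J. Funct. Anal.}, vol. 250, pp. 214--226, 2007.

\end{thebibliography}

\end{document}
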